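# A Short Proof of the Privacy Guarantee for Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tople, Sharma and Nori (2020) state that, under equal Laplace noise on the learned parameters, a causal model is at least as differentially private as an associational one. Their argument compares worst-case generalization errors and converts the comparison into a sensitivity bound for large samples. We give a short proof from strict convexity and the intermediate value theorem. It holds for every sample size and compares the two learners on every pair of datasets. It also reveals why the inequality holds: under the theorem's hypotheses, the causal learner is either constant or a clipped copy of the associational learner. We work with real-valued predictions, as the original argument does, and show that the statement is false for vector-valued ones.

## 1 Introduction

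A trained model can leak information about its training records. A standard defense adds noise to the learned parameters, and the resulting privacy depends on how far one record can move them (Dwork et al., 2006; Chaudhuri et al., 2011). Tople, Sharma and Nori (2020), henceforth TSN, compare two learners under this defense. A *causal* learner uses only the parents of the outcome in a causal graph, while an *associational* learner may use every feature. Their main result (Theorem 3, under the hypotheses of their Lemma 1) is that the privacy parameters satisfy $\epsilon_c\le\epsilon_a$ for large samples.

Their proof passes through invariance of the optimal model, a comparison of worst-case losses on one input, a version of that comparison for neighboring datasets, an exchange lemma, and a chain of convexity and Lipschitz estimates.

**Our Approach.** We locate the minimizers directly. At a fixed input, the loss on one label and the expected loss over labels are both functions of one real number, the prediction. In two or more dimensions, two strictly convex functions of this kind have the same minimizer. In one dimension, restricting the model class only clips the minimizer. Hence **a change in the data never moves the causal model farther than it moves the associational model.**

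Our contributions are:

- A self-contained proof of TSN's theorem, consisting of Lemmas 1 and 2 and Theorem 1. It needs no generalization bound, no lower bound on the sample size, and neither symmetry nor the triangle inequality for the loss.
- Counterexamples showing that three conventions left implicit in TSN cannot be dropped. We list these in Section 2.1. If the theorem is read without them, it is false.
- A variant for regularized and multi-output models, under a different hypothesis.

## 2 Rigidity Property of Causal Models

### 2.1 Background: Models and Hypotheses

Write an input as $x=(x_c,x_a)$, where $x_c$ holds the parents of the outcome $Y$. All distributions considered share the conditional law $P(\cdot\mid x_c)$ of $Y$. A *record* $(x,y)$ consists of an allowed input and a label that is possible at $x_c$. The possible labels at $x_c$ have conditional probability one. A dataset is a list of $n$ records, and two datasets are *neighbors* if they differ in one record.

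Models $h_\theta$ are indexed by a convex set $\Omega\subseteq\mathbb R^d$. Labels and predictions lie in a set $\mathcal Y$, with a loss $L:\mathcal Y\times\mathcal Y\to\mathbb R_+$. Put
$$
\ell_{x,y}(\theta)=L(h_\theta(x),y),\qquad 
\mathcal L_S(\theta)=\frac1n\sum_{(x,y)\in S}\ell_{x,y}(\theta).
$$
The learners $\mathcal F_c$ and $\mathcal F_a$ return minimizers of $\mathcal L_S$ over the causal class $\Omega_C$ and the associational class $\Omega_A$. As in TSN, these minimizers are assumed to exist. We use three of TSN's hypotheses.

- **(H1) Nested classes.** $\Omega_C\subseteq\Omega_A\subseteq\Omega$, and models in $\Omega_C$ depend only on $x_c$.
- **(H2) Convex loss.** For every record, $\ell_{x,y}$ is $\lambda$-strongly convex and $\rho$-Lipschitz on $\Omega$, with $\lambda>0$.
- **(H3) Optimal predictor.** The optimal predictor $f$ equals $h_{\theta^*}$ for some $\theta^*\in\Omega_C$. Here optimal means that, for each $x_c$, the value $f(x_c)$ attains the finite minimum of $w\mapsto\mathbb E[L(w,Y)\mid x_c]$ over $\mathcal Y$.

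We also make three conventions explicit.

- **(C1)** Outputs are real: $\mathcal Y\subseteq\mathbb R$. TSN use this in the proof of their Theorem 2, which argues by the signs of prediction errors.
- **(C2)** The class $\Omega_C$ is convex. TSN use this in the first inequality in the proof of their Lemma 1.
- **(C3)** Either $L$ is one of the losses TSN name (absolute, squared or 0-1), or $L$ is arbitrary and $h_\theta(x)$ is continuous in $\theta$.

### 2.2 A Common Minimizer for All Records

We begin with the geometric fact behind the proof.

**Lemma 1.** *Let $T$ be a convex set not contained in a line, and let $g:T\to\mathbb R$ be continuous. Let $u,v:T\to\mathbb R$ be strictly convex functions that depend on $\theta$ only through $g(\theta)$. If $a$ minimizes $u$ and $b$ minimizes $v$, then $a=b$.*

*Proof.* Suppose $a\ne b$. Then $u(a)<u(b)$, so $g(a)\neq g(b)$. Fix a number $\gamma$ strictly between these two values. By the intermediate value theorem, every path in $T$ from $a$ to $b$ meets the level set $\Gamma=\{g=\gamma\}$.

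Consider the segment $[a,b]$ and a two-segment path through a point of $T$ off the line $ab$. They share only their endpoints, so $\Gamma$ contains two distinct points. Let $m$ be their midpoint.

On $\Gamma$, the functions $u$ and $v$ take constant values $u_0$ and $v_0$. Strict convexity gives $u(m)<u_0$ and $v(m)<v_0$. Since $u(a)\le u(m)$, convexity gives $u<u_0$ on $[a,m]$. Likewise $v<v_0$ on $[m,b]$. So the path $a\to m\to b$ misses $\Gamma$, a contradiction. ∎

We apply this to the expected loss and the loss on one label.

**Lemma 2.** *In the setting of Section 2.1, if $\Omega$ is not contained in a line, then $\theta^*$ minimizes $\ell_{x,y}$ over $\Omega$ for every record $(x,y)$.*

*Proof.* Fix the record and set
$$
g(\theta)=h_\theta(x),\qquad R(\theta)=\int \ell_{x,y'}(\theta)\,P(dy'\mid x_c).
$$
By (H3), $R$ has a finite minimum at $\theta^*$. By (H2), $R$ is then finite everywhere and strictly convex. Both $R$ and $\ell_{x,y}$ depend on $\theta$ only through $g(\theta)$.

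Assume first that $g$ is continuous. Given $\theta\in\Omega$, choose a closed nondegenerate triangle $T\subseteq\Omega$ containing $\theta$ and $\theta^*$. The continuous function $\ell_{x,y}$ has a minimizer on $T$, and Lemma 1 shows that it is $\theta^*$. Thus $\ell_{x,y}(\theta^*)\le\ell_{x,y}(\theta)$.

It remains to treat the three named losses, for which continuity was not assumed. The 0-1 loss cannot occur here, since a strictly convex function on a segment takes infinitely many values. If $y$ is the only possible label, then $\ell_{x,y}=R$ and we are done. Otherwise take a second label $y'$. For absolute or squared loss, (H2) makes
$$
(g-y)^2-(g-y')^2=(y'-y)(2g-y-y')
$$
continuous, so $g$ is continuous. ∎

## 3 Main Result: Privacy from Rigidity

### 3.1 Differential Privacy Guarantee

**Definition 1** (Dwork et al., 2006). A mechanism $\mathcal M$ is *$\epsilon$-differentially private* if $\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]$ for all neighbors $S,S'$ and all events $E$. The *sensitivity* of a learner is $\Delta\mathcal F=\sup\|\mathcal F(S)-\mathcal F(S')\|_1$, taken over neighbors.

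Add independent $\mathrm{Lap}(Z)$ noise to each coordinate of $\mathcal F(S)$. The output densities centered at $\mu$ and $\mu'$ have log-ratio
$$
\frac{\|w-\mu'\|_1-\|w-\mu\|_1}{Z}\le\frac{\|\mu-\mu'\|_1}{Z}
$$
at the point $w$, with equality at $w=\mu$. The least valid privacy parameter is therefore $\Delta\mathcal F/Z$, which is also the value TSN use. We write $\epsilon_c$ and $\epsilon_a$ for this parameter for the two learners, with the same $Z$.

**Theorem 1.** *In the setting of Section 2.1, for every $n\ge1$ and all datasets $S,S'$,*
$$
\|\mathcal F_c(S)-\mathcal F_c(S')\|_1\le\|\mathcal F_a(S)-\mathcal F_a(S')\|_1. \tag{1}
$$
*Consequently $\Delta\mathcal F_c\le\Delta\mathcal F_a$ and $\epsilon_c\le\epsilon_a$.*

*Proof.* Suppose $\Omega$ is not contained in a line. By Lemma 2, $\theta^*$ minimizes every term of $\mathcal L_S$, so it is the unique minimizer of $\mathcal L_S$. Thus $\mathcal F_c(S)=\theta^*$ for all $S$, and the left side of (1) is zero.

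Suppose $\Omega$ lies in a line, so that $\Omega_C$ is an interval. Write $\theta_c=\mathcal F_c(S)$ and $\theta_a=\mathcal F_a(S)$. By (H1), $\mathcal L_S(\theta_a)\le\mathcal L_S(\theta_c)$. By strict convexity, every point strictly between them has smaller loss than $\theta_c$, and so lies outside $\Omega_C$. Hence $\theta_c$ is the point of $\Omega_C$ nearest to $\theta_a$. That is, $\mathcal F_c$ is $\mathcal F_a$ clipped to a fixed interval. Clipping does not increase distances, which gives (1).

Take the supremum over neighbors and divide by $Z$. ∎

This completes the proof of TSN's theorem. Since (1) holds pair by pair, the conclusion survives any restriction on neighboring pairs, including TSN's overlap condition.

The proof also shows that the hypotheses are restrictive. When $\Omega$ has dimension at least two, both learners return $\theta^*$ whatever the data. In dimension one the inequality can be strict. For example, take squared loss, $h_\theta(x)=x_c+\theta x_a$ with $x_a=\pm1$, and $y=x_c\pm1$ with a fair sign. For $\Omega_C=\{0\}$ and $\Omega_A=\Omega=[-1,1]$, the sensitivities are $0$ and $2/n$.

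### 3.2 Guarantee for Regularized Models

In practice, strong convexity usually comes from a penalty on $\theta$. A penalized loss is not a function of the prediction alone, so it falls outside TSN's setting. The comparison still holds if the non-causal features can be switched off.

**Theorem 2.** *Allow any output set and any loss. Let $\Omega_A=A\times B$ with $0\in B$, and let the causal class be $\Omega_C=A\times\{0\}$. Let both learners minimize*
$$
J_S(\alpha,\beta)=\mathcal L_S(\alpha,\beta)+r(\alpha)+s(\beta),
$$
*where $s(\beta)>s(0)=0$ for $\beta\neq0$, and assume the causal minimizer is unique. Suppose there is a value $x_a^0$ such that, for every $x_c$, the input $(x_c,x_a^0)$ is allowed and $h_{\alpha,\beta}(x_c,x_a^0)=h_{\alpha,0}(x_c)$ for all $\alpha,\beta$. Then $\epsilon_c\le\epsilon_a$ for every $n$.*

*Proof.* Form $S^0$ from $S$ by setting $x_a=x_a^0$ in every record. Then $J_{S^0}(\alpha,\beta)=J_S(\alpha,0)+s(\beta)$, so $\mathcal F_a(S^0)=\mathcal F_c(S)$. The map $S\mapsto S^0$ sends neighbors to neighbors or to equal datasets. Hence $\Delta\mathcal F_c\le\Delta\mathcal F_a$. ∎

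This covers linear, logistic and softmax regression with a ridge penalty on all parameters, whenever $x_a=0$ is allowed.

## 4 Examples and Limitations

The next result shows that none of (C1)–(C3) can be omitted from Theorem 1, and that the value $x_a^0$ cannot be omitted from Theorem 2. The proofs above do not depend on it. The constructions are in Suppl. Section A.

**Proposition 1.** *In each of the following settings there is an instance with $\epsilon_c>\epsilon_a$ for every $n\ge3$:*

- *(a) Section 2.1 with (C1) replaced by $\mathcal Y\subseteq\mathbb R^3$;*
- *(b) Section 2.1 without (C2);*
- *(c) Section 2.1 without (C3);*
- *(d) ridge regression satisfying (H1) and (H3), with (H2) holding for the penalized loss.*

*In each instance $L$ can be taken symmetric and obeying the triangle inequality. In (a), (c) and (d), the ratio $\epsilon_c/\epsilon_a$ can be made arbitrarily large.*

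## 5 Related Work

**Causal models and privacy.** The comparison $\epsilon_c\le\epsilon_a$ and its setting are due to TSN. Chandrasekaran et al. (2021) give a version for generative models. They also pass from worst-case losses to sensitivity, and impose further conditions on the associational model at finite sample sizes. We know of no earlier proof that avoids this route. Mahajan et al. (2021) find experimentally that better out-of-distribution generalization need not improve membership privacy.

**Stability of convex learning.** Output perturbation for empirical risk minimization is analyzed by Chaudhuri et al. (2011) and Wu et al. (2015). For a $\lambda$-strongly convex, $\rho$-Lipschitz loss on a convex class, the distance $\delta$ between minimizers on neighboring datasets satisfies $\lambda\delta^2/2\le2\rho\delta/n$, so $\delta\le4\rho/(\lambda n)$ (Wu et al., 2015, Lemmas 12–13 and Theorem 14). That argument works in whichever norm defines $\lambda$ and $\rho$.

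This bound exposes a gap in the last step of TSN's proof of their Lemma 1. Both cases of that step require $n\,\Delta\mathcal F_c\ge8\rho/\lambda$, which the bound excludes for every $n$. Theorem 1 therefore also repairs the argument.

**Origins of the techniques.** The Laplace calculation is from Dwork et al. (2006), and clipping in one dimension is a textbook fact. Lemma 1 is an elementary statement in the spirit of the classical study of level sets of convex functions (Fenchel, 1953), and we claim only its application here. Theorem 2 is the familiar reduction that pads inputs with zeros. TSN already vary $x_a$ while fixing $x_c$ and $y$, and Mahajan et al. (2021) mask spurious features with a constant to build a baseline.

## 6 Conclusion and Future Work

For real-valued models, TSN's privacy comparison follows from a level-set argument and the fact that clipping does not increase distances. We have not addressed their separate results on teacher voting and inference attacks. A natural next step is to characterize the regularized model classes for which the comparison holds, since Theorem 2 and Proposition 1(d) show that both outcomes occur.

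## Supplementary Material

### A Proof of Proposition 1

In each construction, $x_c$ is uniform on $\{\pm1\}$ and $t$ is a noise variable independent of the input. We write $\bar t$ for the average of $t$ over the dataset.

**(a) Vector outputs.** Fix $K\ge2$. Let $x_a$ be an independent fair sign, and let $t$ be uniform on $\{1/2\le|t|\le1\}$. Set
$$
y=(x_c+t,\ t,\ 0),\qquad 
h_{\alpha,\beta}(x)=(x_c+\alpha+K\beta,\ K\beta,\ \beta x_a).
$$
Take $\Omega=\Omega_A=[-1,1]^2$ and $\Omega_C=[-1,1]\times\{0\}$. Then $\Omega_C$ consists exactly of the models that ignore $x_a$, and (H1), (C2) and (C3) hold.

Let $\mathcal Y$ be a closed ball containing all labels and predictions, and let $M$ be its squared diameter. Define
$$
L(w,y)=\|w-y\|_2^2+M\cdot\mathbf 1[w\ne y].
$$
All nonzero values of $L$ lie in $[M,2M]$, so $L$ is a metric.

No prediction equals a label, because equality in the third coordinate forces $\beta=0$, and the second coordinates then differ. Hence
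$$
\ell_{x,y}(\alpha,\beta)=(\alpha+K\beta-t)^2+(K\beta-t)^2+\beta^2+M .
$$
This has a constant positive definite Hessian and a uniformly bounded gradient on $\Omega$, which gives (H2).

The conditional law of $Y$ has no atoms, so the conditional risk of $w$ is $\mathbb E[\|w-Y\|_2^2\mid x_c]+M$. It is minimized at the conditional mean $(x_c,0,0)=h_{0,0}(x)$, which gives (H3).

Up to an additive constant, $\mathcal L_S$ is the displayed quadratic with $t$ replaced by $\bar t$. Minimizing it gives
$$
\mathcal F_c(S)=\bar t\,(1,0),\qquad \mathcal F_a(S)=\frac{\bar t}{K^2+1}\,(1,K).
$$
The sensitivity of $\bar t$ is $2/n>0$. Thus $\epsilon_c/\epsilon_a=(K^2+1)/(K+1)>1$ for every $n$.

**(b) A nonconvex causal class.** Let $t$ be a fair sign, $y=x_c+t$ and $h_\theta(x)=x_c+\theta$, with squared loss. Take $\Omega=\Omega_A=[-1,1]$ and $\Omega_C=\{0,1\}$. All conditions except (C2) hold, with $\theta^*=0$.

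Here $\mathcal F_a(S)=\bar t$, so $\Delta\mathcal F_a=2/n$. The causal learner returns $0$ when every $t$ is $-1$, and $1$ when every $t$ is $1$. Changing one record at a time shows that $\Delta\mathcal F_c=1$, which exceeds $2/n$ for $n\ge3$.

**(c) An arbitrary loss with discontinuous models.** In (a), relabel $\mathcal Y$ by a Borel bijection onto $[0,1]$, and transport the labels, models and loss along it. The outputs are now real and $L$ is still a metric. Hypotheses (H1)–(H3), the functions $\ell_{x,y}$ and both learners are unchanged.

**(d) Ridge regression.** Fix $K\ge3$ and let $x_a=Kx_c$, so the allowed inputs are $\pm(1,K)$. Let $t$ be uniform on $[0,1]$, $y=tx_c$ and $h_{\alpha,\beta}(x)=\alpha x_c+\beta x_a$. Use squared loss and the parameter sets of (a). The optimal predictor is $h_{1/2,0}$, which is causal. The penalized loss
$$
(\alpha+K\beta-t)^2+\alpha^2+\beta^2
$$
is strongly convex and Lipschitz on $\Omega$. Minimizing its average gives
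$$
\mathcal F_c(S)=\frac{\bar t}{2}\,(1,0),\qquad \mathcal F_a(S)=\frac{\bar t}{K^2+2}\,(1,K).
$$
Thus $\epsilon_c/\epsilon_a=(K^2+2)/(2K+2)>1$ for every $n$.

Finally, in (b) and (d) we may take $\mathcal Y$ to be a bounded interval. Adding its squared length to the squared loss gives a symmetric loss that obeys the triangle inequality. The models are continuous in $\theta$, so (C3) still holds, and no minimizer changes. ∎
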